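# A Rényi Inequality for the Error Probability of Classical and Quantum Multiple Access Channels and the Strong Converse Exponent of Full-Rank Channels near the Sum Capacity

Claude

*Autonomous unpublished manuscript*

**Summary.** Kubo and Nagaoka gave a fundamental lower bound on the error probability for classical and classical-quantum multiple access channels (MACs), and listed exponential convergence in the strong converse region as an open problem. We give a Rényi-type bound for any number of senders, finite input alphabets and a finite-dimensional output. For every such memoryless MAC it yields an explicit exponential strong converse outside the capacity region. Our main result assumes in addition that the output states are linearly independent and that every input attaining the sum capacity has an invertible average output. For Rényi orders close to one, Arimoto's bound then holds at every blocklength with the maximization restricted to independent single-letter inputs. A matching direct part gives, for these channels, the exact strong converse exponent of the sum rate up to a threshold. When all output states are invertible, this threshold is strictly above the sum capacity.

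## 1. Introduction

The strong converse for the discrete memoryless MAC was proved by Dueck [4] and Ahlswede [5] with the wringing technique. For classical-quantum MACs, Winter [3] found the capacity region, and Ahlswede and Cai [6] proved the strong converse. This paper asks how fast the error probability tends to one. We use the following setting, which is the $k$-sender form of Setting Q2 in [1].

* **Setting.** Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_k$ be finite, with $N=|\mathcal X|\ge2$. A channel $W$ assigns to each $x\in\mathcal X$ a state $W_x$ on a finite-dimensional space $\mathcal H$. Classical channels are those with diagonal states. A code consists of encoders $f_j(x_j|m_j)$, $1\le m_j\le M_j$, and a POVM $\{Y_m\}$ indexed by $m=(m_1,\dots,m_k)$. Put $M_S=\prod_{j\in S}M_j$ and $M=M_1\cdots M_k$. The error probability is
$$\mathrm{Pe}=1-\frac1M\sum_{m,x}\prod_jf_j(x_j|m_j)\,\mathrm{Tr}[W_xY_m].$$
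A code of length $n$ is a code for $W^{\otimes n}$.

For two senders and a decoder that estimates an input with distribution $p$, Kubo and Nagaoka [1, Theorem 2] proved
$$1-\mathrm{Pe}-\sum_{l=1}^3a_l\le\sum_x\mathrm{Tr}\big[(p(x)W_x-a_1\sigma_{x_2}-a_2\sigma_{x_1}-a_3\sigma)_+\big].\tag{1}$$
Here $a_l\ge0$, $\sigma$ is a state, and $0\le\sigma_{x_1},\sigma_{x_2}\le\sigma$. They recently showed that the resulting outer bound on the $\varepsilon$-capacity region is tight [2]. However, (1) involves the $n$-letter input distribution of the code, and the exponential behavior for memoryless channels was left open in [1].

For classical two-sender channels at a fixed error probability, Kosut [7] proved a converse with remainder $O(\sqrt n)$. Yavas and Tan [8] found the exact $\sqrt n$ term of the weighted sum rate under positivity, uniqueness and rank-type conditions. These results do not determine the exponent at a fixed rate above capacity.

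For one sender that exponent is known, by Arimoto [9] and Dueck and Körner [10] in the classical case and by Mosonyi and Ogawa [11] in the quantum case. Throughout the paper,
$$\alpha>1,\qquad s=\alpha-1,\qquad t=s/\alpha,\qquad \ell=\log(N+1),$$
and logarithms are natural. The sandwiched Rényi divergence and the corresponding information are
$$Q_\alpha(\rho\|\sigma)=\mathrm{Tr}(\sigma^{-t/2}\rho\sigma^{-t/2})^\alpha,\qquad D_\alpha=\tfrac1s\log Q_\alpha,\qquad I^{(\alpha)}(p)=\inf_\sigma\tfrac1s\log\mathbb E_pQ_\alpha(W_X\|\sigma).$$
The Arimoto-type bound is $1-\mathrm{Pe}\le\exp\{-t(\log M-n\sup_pI^{(\alpha)}(p))\}$. Applied to a MAC, it lets $p$ range over all joint distributions. It therefore says nothing at rates between the sum capacity and the capacity with cooperating senders.

Let $W_p=\mathbb E_pW_X$ and $I(p)=\mathbb E_pD(W_X\|W_p)$. Taking suprema over **product** distributions only, define
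$$C=\sup_{p=p_1\times\dots\times p_k}I(p),\qquad C_\alpha=\sup_{p=p_1\times\dots\times p_k}I^{(\alpha)}(p).$$
Thus $C$ is the sum capacity. We say that $W$ has *full rank* if it satisfies the following two conditions.

* **(A)** The $N$ operators $W_x$ are linearly independent.
* **(B)** $W_p$ is invertible for every product distribution $p$ with $I(p)=C$.

If $(\dim\mathcal H)^2\ge N$, almost every channel has linearly independent invertible states, and hence full rank. The same holds for classical channels with at least $N$ outputs. The optimal input need not be unique.

Our main result is that a full-rank channel has an $\alpha_0>1$ such that
$$1-\mathrm{Pe}\le\exp\Big\{-\frac{\alpha-1}{\alpha}\big(\log M-nC_\alpha\big)\Big\}\tag{2}$$
for all $1<\alpha\le\alpha_0$, all $n$ and all codes of length $n$. Optimized over $\alpha$, this bound has the exact exponent at all sum rates up to $C_{\alpha_0}$. To our knowledge this is new also for classical channels.

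Section 2 proves a Rényi-type counterpart of (1), and Section 3 derives an exponential strong converse without (A) or (B). Section 4 proves the classical inequality on which (2) rests, and Section 5 proves (2). Section 6 gives the direct part and shows that the restriction on $\alpha$ cannot be removed. Section 7 contains concluding remarks.

## 2. A Rényi-type inequality on the error probability

We use the following standard facts [12], [13].

* **(F1)** $D_\alpha$ is additive on tensor products and does not increase under measurements. It is nondecreasing in $\alpha$ and tends to $D$ as $\alpha\downarrow1$. In particular, $C_\alpha\ge C$ and $C_\alpha$ is nondecreasing.
* **(F2)** $Q_\alpha(\rho\|\cdot)$ is convex, nonincreasing and homogeneous of degree $-s$. Hence $e^{-D_\alpha(\rho\|\cdot)}$ is quasi-concave and homogeneous of degree one on positive definite operators, and so is concave.
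* **(F3)** $\mathrm{Tr}(B^{1/2}AB^{1/2})^c\le\mathrm{Tr}[A^cB^c]$ for $A,B\ge0$ and $c\ge1$.

By (F2), our infima over states may be restricted to invertible states. We also use the Gibbs inequality
$$\mathbb E_qf\le D(q\|p)+\log\mathbb E_pe^f,\tag{3}$$
in which equality holds for $q\propto pe^f$.

**Definition 1.** Let $r$ be a distribution on $\mathcal X$ with marginals $r_j$. For a nonempty set $S$ of senders, put
$$J(r)=D\Big(r\,\Big\|\prod_jr_j\Big),\qquad\chi_S(r)=\inf\mathbb E_rD_\alpha(W_X\|\sigma_{X_{S^c}}),$$
where the infimum is over families of invertible states indexed by $x_{S^c}$. We write $\chi$ when $S$ contains all senders. We call $r$ *$\alpha$-hypercontractive* if
$$\mathbb E_r\prod_jg_j(X_j)\le\prod_j\big(\mathbb E_r\,g_j(X_j)^\alpha\big)^{1/\alpha}\quad\text{for all }g_1,\dots,g_k\ge0.\tag{4}$$

**Theorem 1.** Let $\lambda$ be a probability distribution on the nonempty sets of senders, and put
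$$F(r)=\sum_S\lambda_S\chi_S(r)-J(r)/s.$$
Then $F$ has a maximizer $r$, every maximizer is $\alpha$-hypercontractive, and every code for $W$ satisfies
$$1-\mathrm{Pe}\le\exp\Big\{-t\Big(\sum_S\lambda_S\log M_S-F(r)\Big)\Big\}.\tag{5}$$

*Proof.* Each $\chi_S$ is an infimum of linear functions. Hence $F$ is upper semicontinuous and has a maximizer.

To prove (5), assume $P=1-\mathrm{Pe}>0$. Fix $S$ and invertible states $\sigma_{x_{S^c}}$, and put
$$\pi(m,x)=\frac1M\prod_jf_j(x_j|m_j),\quad a=\mathrm{Tr}[W_xY_m],\quad b=\mathrm{Tr}[\sigma_{x_{S^c}}Y_m],\quad q=\frac{\pi a}P.$$
Measuring $\{Y_m,\mathbf 1-Y_m\}$ gives $D_\alpha(W_x\|\sigma_{x_{S^c}})\ge t^{-1}\log a-\log b$ on the support of $q$. Since $\sum_{m_S}Y_m\le\mathbf 1$, we have $\mathbb E_\pi b\le1/M_S$. Therefore
$$\mathbb E_q\log a=\log P+D(q\|\pi),\qquad\mathbb E_q\log b\le D(q\|\pi)-\log M_S.$$
Also $D(q\|\pi)\ge J(q_X)$, because $\pi_X$ is a product distribution. As $t^{-1}-1=s^{-1}$, we obtain
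$$\chi_S(q_X)-J(q_X)/s\ge t^{-1}\log P+\log M_S.$$
Averaging over $S$ and using $F(q_X)\le F(r)$ proves (5).

To prove (4), let $X\sim r$ and let $U$ be any finite random variable jointly distributed with $X$. Given invertible states $\sigma_{u,x_{S^c}}$, put $\sigma_{x_{S^c}}=\sum_ur(u|x_{S^c})\sigma_{u,x_{S^c}}$. By (F2) and (3),
$$D_\alpha(W_x\|\sigma_{x_{S^c}})\le\sum_ur(u|x)\Big[D_\alpha(W_x\|\sigma_{u,x_{S^c}})+\log\frac{r(u|x)}{r(u|x_{S^c})}\Big].$$
Thus $\chi_S(r)\le\mathbb E\chi_S(r_{X|U})+I(U;X)$. Moreover,
$$J(r)-\mathbb EJ(r_{X|U})=\sum_jI(U;X_j)-I(U;X).$$
Since $\mathbb EF(r_{X|U})\le F(r)$, these two relations give $\sum_jI(U;X_j)\le\alpha I(U;X)$.

For $q\ll r$, take $U$ binary with $r(1|x)=\epsilon q(x)/r(x)$. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $\sum_jD(q_j\|r_j)\le\alpha D(q\|r)$. If the left side of (4) is positive, choose $q\propto r\prod_jg_j$. Then (3) gives
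$$\log\mathbb E_r\prod_jg_j\le\sum_j\Big[\mathbb E_{q_j}\log g_j-\frac1\alpha D(q_j\|r_j)\Big]\le\frac1\alpha\sum_j\log\mathbb E_rg_j^\alpha.\qquad\blacksquare$$

Conditioning on correct decoding and penalizing the resulting dependence follows the change-of-measure method of [14]. Property (4) plays the role of small wringing dependence in [7], where the connection with hypercontractivity is discussed. The last step is the duality of [15].

We do not claim that (5) is smaller than (1) for each individual code. Its advantage is that the code enters only through its sizes, while (4) retains the independence of the senders in an approximate form.

## 3. An exponential strong converse outside the capacity region

From now on, superscripts denote time and subscripts denote senders. For a distribution $r$ on $\mathcal X^n$, let $r^i$ be the law of $X^i$, let $p^i_j$ be the law of $X^i_j$, and put $p^i=\prod_jp^i_j$. The variable $X_j$ is the whole input word of sender $j$. If $r$ is $\alpha$-hypercontractive, indicator functions in (4) give
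$$r^i(x)\le p^i(x)^{1-t}.\tag{6}$$

For a product distribution $p$, put $W_{p,x_{S^c}}=\sum_{x_S}p(x_S)W_x$ and $I_S(p)=\mathbb E_pD(W_X\|W_{p,X_{S^c}})$.

**Lemma 1.** Let $p$ be a product distribution on $\mathcal X$, and let $s\le1/(2\ell)$. Then
$$\tfrac1s\log\mathbb E_pQ_\alpha(W_X\|W_{p,X_{S^c}})\le I_S(p)+2s\ell^2.\tag{7}$$
Every distribution $q\le p^{1-t}$ satisfies $\chi_S(q)\le I_S(p)+6s\ell^2$.

*Proof.* We use the construction of [16]. Let $(w_a,e_a)$ and $(v_b,f_b)$ be eigenvalues and orthonormal eigenvectors of $W_x$ and $W_{p,x_{S^c}}$. Give $(x,a,b)$ the probability $p(x)w_a|\langle e_a,f_b\rangle|^2$, and put $L=\log(w_a/v_b)$. Then $\mathbb EL=I_S(p)$ and $\mathbb Ee^{-L}\le1$. Since $W_{p,x_{S^c}}\ge p(x)W_x$, we also have
$$\mathbb Ee^L=\mathbb E_p\mathrm{Tr}[W_X^2W_{p,X_{S^c}}^{-1}]\le N,$$
with inverses taken on supports. Thus $\mathbb Ee^{|L|}\le N+1$, and Jensen's inequality gives $\mathbb Ee^{|L|/\ell}\le e$. By (F3) and the exponential series,
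$$\mathbb E_pQ_\alpha(W_X\|W_{p,X_{S^c}})\le\mathbb Ee^{sL}\le1+sI_S(p)+(s\ell)^2(e-1).$$
This proves (7).

Next put $\iota=-\log p$ on the support of $p$. There $0\le D_\alpha(W_x\|W_{p,x_{S^c}})\le\iota(x)$ and $q\le pe^{t\iota}$. By (7) and Jensen's inequality,
$$\chi_S(q)\le I_S(p)+2s\ell^2+\mathbb E_p[(e^{t\iota}-1)\iota].$$
With $v=\iota/(2\ell)$, convexity gives $e^{t\iota}-1\le2t\ell(e^v-1)$, and $\iota\le\ell(e^v+1)$. The last expectation is therefore at most $2t\ell^2(\mathbb E_pe^{\iota/\ell}-1)$. This is at most $4s\ell^2$, because $\mathbb E_pe^\iota\le N$. $\blacksquare$

For rates $R_j=\frac1n\log M_j$, define
$$\Delta=\max_\lambda\min_p\sum_S\lambda_S\Big(\sum_{j\in S}R_j-I_S(p)\Big),$$
where $p$ ranges over product distributions. The capacity region consists of the rates for which some time sharing of product inputs satisfies $\sum_{j\in S}R_j\le\mathbb EI_S(p)$ for all $S$ [3]. By the minimax theorem, $\Delta>0$ exactly when the rates lie outside this region.

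**Theorem 2.** For every channel in our setting, every code of length $n$ with $\Delta>0$ satisfies
$$1-\mathrm{Pe}\le\exp\Big(-n\min\Big\{1,\frac{\Delta^2}{36\log^2(N+1)}\Big\}\Big).$$

*Proof.* Apply Theorem 1 to $W^{\otimes n}$, with $\lambda$ attaining $\Delta$ and $s\le1/(2\ell)$. Product auxiliary states give $\chi_S(r)\le\sum_i\chi_S(r^i)$. By (6), Lemma 1 and $J\ge0$,
$$1-\mathrm{Pe}\le e^{-nt(\Delta-6s\ell^2)}.$$
Take $s=\min\{\Delta,6\ell\}/(12\ell^2)$ and use $t\ge2s/3$. $\blacksquare$

## 4. A single-letterization inequality for weakly dependent senders

The last proof discarded $J(r)$, which must be kept to obtain the exact exponent. The difficulty is that $J(r)\ge\sum_iJ(r^i)$ is false in general. We prove a substitute whose error is controlled by the dependence across time within each sender's word, observed through noise. Everything in this section is classical.

On each $\mathcal X_j$, define the matrix
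$$T_\theta(u|a)=\theta\,1\{u=a\}+(1-\theta)/|\mathcal X_j|.$$
It is a channel for $0\le\theta\le1$. It satisfies $T_\theta T_{\theta'}=T_{\theta\theta'}$, and it multiplies signed measures of mass zero by $\theta$. For $r$ on $\mathcal X^n$, put
$$\Theta_j(\theta)=D\Big(r_jT_\theta^{\otimes n}\,\Big\|\prod_ip^i_jT_\theta\Big).\tag{8}$$
By data processing, $\Theta_j$ is nondecreasing on $[0,1]$.

For $g>0$, write $\|g\|_a=(\mathbb Eg^a)^{1/a}$ and $\|g\|_0=\exp\mathbb E\log g$. Mossel, Oleszkiewicz and Sen [17, Corollary 1.11] proved that on any finite product probability space, for $0<\beta<1$,
$$\Big\|\bigotimes_i\big((1-\beta)\,\mathrm{id}+\beta\mathbb E_i\big)g\Big\|_b\ge\|g\|_a\quad\text{if }b<a<1\text{ and }1-a\ge(1-\beta)(1-b).\tag{9}$$
Here $\mathbb E_i$ averages over coordinate $i$. The use of this inequality in converse proofs is due to [18].

**Lemma 2.** Let $Y$ have independent coordinates. Obtain $V$ by applying to each coordinate a channel $K$ whose entries are all at least $\beta\in(0,1)$. For $g>0$, put $\bar g(y)=\sum_vK^{\otimes n}(v|y)g(v)$. Then
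$$\|\bar g(Y)\|_0\ge\|g(V)\|_\beta,\qquad\|\bar g(Y)\|_{-s}\ge\|g(V)\|_0\quad(0<s\le\beta).$$

*Proof.* Let $\nu^i$ be the law of $V^i$. Write $K=(1-\beta)K^i+\beta\nu^i$. Then $K^i$ is a channel that sends the law of $Y^i$ to $\nu^i$. So $\bar g$ is obtained from $g$ by applying the operator in (9), for the measure $\prod_i\nu^i$, and then $\bigotimes_iK^i$. By Jensen's inequality, the second operation does not decrease $\|\cdot\|_b$ for $b<1$. Now use (9). $\blacksquare$

Call $h:\mathcal X\to(0,\infty)$ *balanced* for a product distribution $p$ if
$$\sum_{x:\,x_j=a}h(x)\prod_{l\ne j}p_l(x_l)=1\quad\text{for all }j\text{ and all }a\in\mathcal X_j.$$

**Lemma 3.** Fix the alphabets, $\theta\in(0,1)$ and $\epsilon>0$. There is $\delta_0\in(0,1)$, independent of $n$, such that the following holds whenever $0<s\le\delta\le\delta_0$. If $r$ is $\alpha$-hypercontractive on $\mathcal X^n$, and each $h^i$ is balanced for $p^i$ with $|h^i-1|\le\delta$, then
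$$\sum_i\mathbb E_r\log h^i(X^i)\le J(r)+\epsilon\delta\,\Theta,\qquad\text{where }\Theta=\max_j\Theta_j(\theta).\tag{10}$$

*Proof.* Let $L$ be a positive integer, to be chosen at the end. Constants $c$ depend only on $\theta$ and the alphabets. Constants $c_L$ may also depend on $L$. For signed measures, $\|\cdot\|$ is the $\ell_1$ norm.

*Step 1: two noisy observations.* Put $\eta=\theta/(2L)$. By the pigeonhole principle, each $j$ has a level $\theta_j\in\{\theta/2+l\eta:0\le l<L\}$ such that
$$\Theta_j(\theta_j+\eta)-\Theta_j(\theta_j)\le\Theta/L.\tag{11}$$
This choice is in the spirit of the pinning lemma [19].

Put $B_j(u,z|a)=T_{\theta_j}(u|a)T_\zeta(z|a)$ and $K_j=T_{\theta_j+\eta}^{-1}B_j$. The rows of $K_j$ sum to one. At $\zeta=0$ its entries are $T_{\theta_j/(\theta_j+\eta)}(u|a)/|\mathcal X_j|>0$. There are finitely many possible levels, so we can fix $\zeta,\beta\in(0,1)$, depending only on $L$, $\theta$ and the alphabets, such that all entries of every $K_j$ are at least $\beta$.

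Define $\tilde h^i$ by
$$\sum_z\tilde h^i(z)\prod_jT_\zeta(z_j|x_j)=h^i(x).$$
Since $T_\zeta^{-1}=T_{1/\zeta}$, we have $|\tilde h^i-1|\le(2/\zeta)^k\delta$. Take $\delta_0$ small enough that
$$|\tilde h^i(z)/h^i(x)-1|\le\zeta\quad\text{for all }i,x,z.\tag{12}$$
Let $(X,U,Z)$ have the law
$$P(x,u,z)=r(x)\prod_i\Big[\frac{\tilde h^i(z^i)}{h^i(x^i)}\prod_jB_j(u^i_j,z^i_j|x^i_j)\Big].$$
Given $X$, the variables $U^i_j$ are independent of each other and of $Z$, with laws $T_{\theta_j}(\cdot|X^i_j)$. Put
$$V^i_j=(U^i_j,Z^i_j),\qquad b_j=\mathbb ED\big(P_{V_j|X_j}\,\big\|\,B_j^{\otimes n}(\cdot|X_j)\big),\qquad b=\sum_jb_j.$$

*Step 2: a chain rule.* We compute the divergence of $P$ from $\prod_jr_j(x_j)B_j^{\otimes n}(v_j|x_j)$ in two ways:
$$J(r)+\sum_i\mathbb E\log\frac{\tilde h^i(Z^i)}{h^i(X^i)}=D\Big(P\,\Big\|\prod_jP_{X_jV_j}\Big)+b\ \ge\ D\Big(P_V\,\Big\|\prod_jP_{V_j}\Big)+b.$$
Let $\nu^i_j=P_{Z^i_j|V_j^{<i}}$. The chain rule, data processing and (3) give
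$$D\Big(P_V\,\Big\|\prod_jP_{V_j}\Big)\ge\sum_i\mathbb ED\Big(P_{Z^i|V^{<i}}\,\Big\|\prod_j\nu^i_j\Big)\ge\sum_i\mathbb E\Big[\log\tilde h^i(Z^i)-\log\sum_z\tilde h^i(z)\prod_j\nu^i_j(z_j)\Big].$$
Let $\mu^i_j=\nu^i_jT_\zeta^{-1}$, a random signed measure of mass one, and define
$$\Phi^i(\mu)=\sum_x(h^i(x)-1)\prod_j\mu_j(x_j).$$
The last logarithm above equals $\log(1+\Phi^i(\mu^i))$, which is at most $\Phi^i(\mu^i)$. Hence
$$\sum_i\mathbb E\log h^i(X^i)\le J(r)-b+\sum_i\mathbb E\Phi^i(\mu^i).\tag{13}$$

*Step 3: comparison of predictions.* Put $\pi^i_j=P_{X^i_j|U_j^{<i}}$ and $\hat\pi^i_j=P_{X^i_j|V_j^{<i}}$. We claim that
$$\sum_i\mathbb E\|\pi^i_j-p^i_j\|^2\le8\theta^{-2}\Theta,\tag{14}$$
$$\sum_i\mathbb E\|\hat\pi^i_j-\pi^i_j\|^2\le8\theta^{-2}(\Theta/L+b_j/\beta),\tag{15}$$
$$\sum_i\mathbb E\|\mu^i_j-\hat\pi^i_j\|^2\le2\zeta^{-2}b_j,\qquad\|\mu^i_j-\hat\pi^i_j\|\le1.\tag{16}$$

The laws of $U^i_j$ given $U_j^{<i}$ and given $V_j^{<i}$ are $\pi^i_jT_{\theta_j}$ and $\hat\pi^i_jT_{\theta_j}$. Also $\sum_iI(U^i_j;U_j^{<i})=\Theta_j(\theta_j)$ and $\theta_j\ge\theta/2$. Pinsker's inequality therefore gives (14). It also bounds the left side of (15) by $8\theta^{-2}$ times
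$$\sum_iI(U^i_j;Z_j^{<i}|U_j^{<i})\le\sum_iI(V^i_j;V_j^{<i})-\Theta_j(\theta_j)\le D(P_{V_j}\|q)-\Theta_j(\theta_j),$$
where $q=\prod_ip^i_jB_j$.

To bound $D(P_{V_j}\|q)$, put $g=P_{V_j}/q>0$ and form $\bar g$ with the channel $K_j$. Let $Y$ be the output of $T_{\theta_j+\eta}^{\otimes n}$ on input $X_j$. Apply (3) and then Lemma 2, both conditionally on $X_j$:
$$D(P_{V_j}\|q)=\mathbb E\log g(V_j)\le\frac{b_j}\beta+\frac1\beta\,\mathbb E\log\sum_vB_j^{\otimes n}(v|X_j)g(v)^\beta\le\frac{b_j}\beta+\mathbb E\log\bar g(Y).$$
The function $\bar g$ has mean one under $\prod_ip^i_jT_{\theta_j+\eta}$. So (3) gives $\mathbb E\log\bar g(Y)\le\Theta_j(\theta_j+\eta)$. Together with (11), this proves (15).

For (16), the chain rule, data processing and joint convexity give
$$b_j\ge\sum_i\mathbb ED\big(P_{Z^i_j|X_jV_j^{<i}}\,\big\|\,T_\zeta(\cdot|X^i_j)\big)\ge\sum_i\mathbb ED(\nu^i_j\|\hat\pi^i_jT_\zeta).$$
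Since $\nu^i_j-\hat\pi^i_jT_\zeta=\zeta(\mu^i_j-\hat\pi^i_j)$, Pinsker's inequality gives the first part. The second part holds because (12) implies $\|\nu^i_j-\hat\pi^i_jT_\zeta\|\le\zeta$.

*Step 4: use of hypercontractivity.* Since $h^i$ is balanced,
$$\Phi^i(\mu)=\sum_{|S|\ge2}\sum_x(h^i(x)-1)\prod_{j\in S}(\mu_j-p^i_j)(x_j)\prod_{j\notin S}p^i_j(x_j).\tag{17}$$
Put $d_i=\sum_j\|\pi^i_j-p^i_j\|$ and $e_i=\sum_j\|\mu^i_j-\pi^i_j\|$. In (17), split $\mu^i_j-p^i_j$ into $\pi^i_j-p^i_j$ and $\mu^i_j-\pi^i_j$. Every term of $\Phi^i(\mu^i)-\Phi^i(\pi^i)$ contains a difference of the second kind and at least one further difference. All factors have norm at most 3, by (16). Hence
$$|\Phi^i(\mu^i)-\Phi^i(\pi^i)|\le c\delta\,e_i(d_i+e_i).\tag{18}$$

Now fix $i$ and $x$, and put $g_j=\mathbb E[\pi^i_j(x_j)|X_j]-p^i_j(x_j)$. Then $|g_j|\le1$, $\mathbb Eg_j=0$ and $\sum_j\mathbb Eg_j^2\le\mathbb Ed_i^2$. The conditional independence of $U_1,\dots,U_k$ gives
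$$\mathbb E\prod_{j\in S}(\pi^i_j-p^i_j)(x_j)=\mathbb E\prod_{j\in S}g_j.$$
For $y\ge-1$ and $s\le1$ we have $(1+y)^\alpha\le1+\alpha y+sy^2$. So (4) gives, for every $\xi\in\{\pm1\}^k$,
$$\mathbb E\prod_j(1+\xi_jg_j)\le\prod_j(1+s\,\mathbb Eg_j^2)\le1+w,\qquad w=2^ks\,\mathbb Ed_i^2.$$
The function $\xi\mapsto1+w-\mathbb E\prod_j(1+\xi_jg_j)$ is nonnegative and has average $w$. Its Fourier coefficients on $\{\pm1\}^k$ are therefore at most $w$ in absolute value. This says that $|\mathbb E\prod_{j\in S}g_j|\le w$ for $S\ne\emptyset$. By (17) and $s\le\delta$,
$$|\mathbb E\Phi^i(\pi^i)|\le c\delta^2\,\mathbb Ed_i^2.\tag{19}$$

*Step 5: choice of constants.* By (14)–(16),
$$\sum_i\mathbb Ed_i^2\le c\Theta,\qquad\sum_i\mathbb Ee_i^2\le c\Theta/L+c_Lb.$$
Combine (18) and (19), using $d_ie_i\le L^{-1/2}d_i^2+L^{1/2}e_i^2$:
$$\sum_i\mathbb E\Phi^i(\mu^i)\le c\delta(\delta+L^{-1/2})\Theta+c_L\delta b.$$
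With the constants of this last inequality, choose $L$ so that $cL^{-1/2}\le\epsilon/2$. Then choose $\delta_0$ so that (12) holds, $c\delta_0\le\epsilon/2$ and $c_L\delta_0\le1$. Now (13) gives (10). $\blacksquare$

## 5. An Arimoto-type bound for classical and quantum MACs

**Theorem 3.** Suppose that $W$ satisfies (A) and (B). There is $\alpha_0>1$, depending only on $W$, such that (2) holds for every $\alpha\in(1,\alpha_0]$, every $n$ and every code of length $n$.

The idea is that dependence across time lowers $\chi(r)$ by at least $\Theta$, which pays for the error term in (10). Yavas and Tan [8] also use a rank condition to pass from output correlations to input correlations, at the $\sqrt n$ scale.

We need two lemmas. The first improves an auxiliary state, and plays the role that the van Erven–Harremoës bound plays for classical channels [20].

**Lemma 4.** Let $\sigma$ be an invertible state, and let $H>0$ satisfy $\mathrm{Tr}[\sigma H]=1$. There is an invertible state $\sigma'$ such that, for all states $\rho$,
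$$Q_\alpha(\rho\|\sigma')\le Q_\alpha(\rho\|\sigma)\,\mathrm{Tr}[\tilde\rho H^{-s}],\qquad\text{where }\tilde\rho=\frac{(\sigma^{-t/2}\rho\sigma^{-t/2})^\alpha}{Q_\alpha(\rho\|\sigma)}.\tag{20}$$

*Proof.* Put $\tau=(\sigma^{t/2}H^t\sigma^{t/2})^{1/t}$. By (F3), $\mathrm{Tr}\,\tau\le1$, so $\sigma'=\tau/\mathrm{Tr}\,\tau\ge\tau$. Since $\tau^{-t}=\sigma^{-t/2}H^{-t}\sigma^{-t/2}$,
$$Q_\alpha(\rho\|\sigma')\le\mathrm{Tr}(\rho^{1/2}\tau^{-t}\rho^{1/2})^\alpha=\mathrm{Tr}(H^{-t/2}\sigma^{-t/2}\rho\sigma^{-t/2}H^{-t/2})^\alpha.$$
Apply (F3) again and use $t\alpha=s$. $\blacksquare$

**Lemma 5.** Assume (A) and fix $\kappa\in(0,1)$. There are $s_0>0$, $c_0\ge1$ and $\theta\in(0,1/2)$ with the following property. For every $s\le s_0$ and every product distribution $p$ with $W_p\ge2\kappa\mathbf 1$, there are an invertible state $\sigma$, a function $h$ and POVMs $\{A_{j,a}\}_{a\in\mathcal X_j}$ such that:

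* **(a)** $h$ is balanced for $p$, and $|h-1|\le c_0s$.
* **(b)** Every distribution $q$ with marginals $p_1,\dots,p_k$ satisfies $\mathbb E_qD_\alpha(W_X\|\sigma)\le C_\alpha+s^{-1}\mathbb E_q\log h$.
* **(c)** With $\tilde W_x$ as in (20), $\mathrm{Tr}[\tilde W_xA_{j,a}]=T_{2\theta}(a|x_j)$ and $\mathrm{Tr}[\sigma A_{j,a}]=(p_jT_{2\theta})(a)$.

*Proof.* Let $s\le\kappa^2/(4\ell^2)$. We minimize
$$\Gamma(\sigma,\phi)=\frac1s\log\mathbb E_p\Big[e^{\sum_j\phi_j(X_j)}Q_\alpha(W_X\|\sigma)\Big]$$
over invertible states $\sigma$ and real functions $\phi_j$ on the support of $p_j$ with $\mathbb E_p\phi_j=0$. Jensen's inequality and (F1) give
$$\Gamma(\sigma,\phi)\ge I(p)+D(W_p\|\sigma).\tag{21}$$

Consider the set where $\Gamma\le\Gamma(W_p,0)$. On it, (7), (21) and Pinsker's inequality give $\|\sigma-W_p\|_1\le\kappa$. Hence
$$\sigma\ge\kappa\mathbf 1,\qquad1\le Q_\alpha(W_x\|\sigma)\le\kappa^{-s}.\tag{22}$$
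Also $\mathbb E_pe^{\phi_j}\le e^{s\Gamma}$, which together with $\mathbb E_p\phi_j=0$ bounds $\phi_j$. The set is therefore compact, and a minimizer $(\sigma,\phi)$ exists. Its value $\Gamma_*$ satisfies $\Gamma_*\le I^{(\alpha)}(p)\le C_\alpha$.

Put
$$h(x)=e^{\sum_j\phi_j(x_j)-s\Gamma_*}Q_\alpha(W_x\|\sigma)$$
on the support of $p$, and $h=1$ elsewhere. Taking logarithms gives (b).

We have $\mathbb E_ph=1$, and stationarity in $\phi_j$ shows that $\mathbb E_p[h|X_j]$ is constant. So $h$ is balanced. The balance equations and (22) show that each $\phi_j$ has oscillation at most $s\log(1/\kappa)$. Since $\mathbb E_ph=1$, it follows that $|\log h|\le(k+1)s\log(1/\kappa)$. This gives (a).

Next let $G$ be Hermitian with $\mathrm{Tr}[\sigma G]=0$, and apply Lemma 4 with $H=\mathbf 1+\epsilon G$. Minimality gives $\mathbb E_p\big[h(X)\mathrm{Tr}[\tilde W_XH^{-s}]\big]\ge1$ for all small $\epsilon$ of either sign. Hence $\mathrm{Tr}\big[\mathbb E_p[h(X)\tilde W_X]\,G\big]=0$ for every such $G$, and therefore
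$$\mathbb E_p[h(X)\tilde W_X]=\sigma.\tag{23}$$
This is the fixed-point equation known from [21].

By (22), $\tilde W_x\to W_x$ as $s\to0$, uniformly in $p$. By (A), for small $s_0$ the Gram matrix of the $\tilde W_x$ has a uniformly bounded inverse. So there are uniformly bounded Hermitian operators $G_x$ with $\mathrm{Tr}[\tilde W_{x'}G_x]=1\{x=x'\}$. Put
$$A_{j,a}=\frac{\mathbf 1}{|\mathcal X_j|}+2\theta\sum_x\Big(1\{x_j=a\}-\frac1{|\mathcal X_j|}\Big)G_x.$$
These operators sum over $a$ to $\mathbf 1$, and they are positive for some $\theta>0$ independent of $p$ and $s$. The first identity in (c) holds by construction. The second follows from (23), because $ph$ has marginals $p_j$. $\blacksquare$

*Proof of Theorem 3.* By (B) and compactness, there are $\kappa,\gamma\in(0,1)$ such that every product distribution with $I(p)>C-\gamma$ satisfies $W_p\ge2\kappa\mathbf 1$. Take $s_0,c_0,\theta$ from Lemma 5. Take $\delta_0$ from Lemma 3 for this $\theta$ and $\epsilon=1/c_0$. Define
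$$\alpha_0-1=\min\Big\{s_0,\ \frac{\delta_0}{c_0},\ \frac1{2N},\ \frac1{2\ell},\ \frac\gamma{6\ell^2}\Big\},$$
and let $\alpha\le\alpha_0$. By Theorem 1, it suffices to prove
$$\chi(r)-J(r)/s\le nC_\alpha\tag{24}$$
for every $n$ and every $\alpha$-hypercontractive $r$ on $\mathcal X^n$.

Suppose first that $I(p^i)\le C-\gamma$ for some $i$. Then $\chi(r^i)\le C\le C_\alpha$, by (6) and Lemma 1. The marginal $r'$ on the other coordinates is $\alpha$-hypercontractive, and it satisfies $\chi(r)\le\chi(r')+\chi(r^i)$ and $J(r')\le J(r)$. So we may delete all such coordinates and assume that $W_{p^i}\ge2\kappa\mathbf 1$ for every $i$.

Apply Lemma 5 to each $p^i$, obtaining $\sigma^i$, $h^i$, $\tilde W^i_x$ and $A^i_{j,a}$. Put $\sigma=\bigotimes_i\sigma^i$ and $\tilde W_x=\bigotimes_i\tilde W^i_{x^i}$. Choose $j$ with $\Theta_j(\theta)=\Theta$, and put
$$g=\frac{r_jT_\theta^{\otimes n}}{\prod_ip^i_jT_\theta},\qquad\bar g(y)=\sum_uT_{1/2}^{\otimes n}(u|y)g(u),\qquad H=\sum_y\bar g(y)\bigotimes_iA^i_{j,y^i}.$$
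Then $H>0$. By (c) and $T_{2\theta}T_{1/2}=T_\theta$, we have $\mathrm{Tr}[\sigma H]=1$.

The function $z^{-s}$ is operator convex, and the entries of $T_{1/2}$ are at least $1/(2N)\ge s$. The operator Jensen inequality, (c) and Lemma 2 therefore give
$$\mathrm{Tr}[\tilde W_xH^{-s}]\le\sum_yT_{2\theta}^{\otimes n}(y|x_j)\,\bar g(y)^{-s}\le\exp\Big\{-s\sum_uT_\theta^{\otimes n}(u|x_j)\log g(u)\Big\}.$$
Insert this in Lemma 4, take logarithms and average over $r$. By (8) and (b),
$$\chi(r)\le\sum_i\mathbb E_rD_\alpha(W_{X^i}\|\sigma^i)-\Theta\le nC_\alpha+\frac1s\sum_i\mathbb E_r\log h^i(X^i)-\Theta.$$
Lemma 3 with $\delta=c_0s$ bounds the last sum by $J(r)+s\Theta$. This proves (24). $\blacksquare$

## 6. Applications to the strong converse exponent

**Definition 2.** Let $P_n(R)$ be the supremum of $1-\mathrm{Pe}$ over codes of length $n$ with $M_1\cdots M_k\ge e^{nR}$. The strong converse exponent of the sum rate is
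$$\mathcal E(R)=\lim_{n\to\infty}-\frac1n\log P_n(R).$$

Concatenating codes shows that the limit exists, equals the infimum over $n$, and is convex in $R$. Guessing gives $0\le\mathcal E(R)\le\max\{R,0\}$, so the slopes of $\mathcal E$ lie in $[0,1]$. By convex duality,
$$\mathcal E(R)=\sup_{0<t<1}\{tR-\Lambda_W(t)\},\qquad\Lambda_W(t)=\sup_n\sup_{\text{codes}}\frac1n\log\big[M^t(1-\mathrm{Pe})\big].\tag{25}$$

### 6.1 The direct part

**Theorem 4.** For every channel in our setting and every $\alpha>1$,
$$\Lambda_W(t)=t\sup_n\frac1nC_\alpha(W^{\otimes n}).$$

*Proof.* By (3), $\chi(r)-J(r)/s\le I^{(\alpha)}(\prod_jr_j)$. So Theorem 1 gives the inequality "$\le$". Since $\Lambda_{W^{\otimes n}}\le n\Lambda_W$, it remains to prove $\Lambda_W(t)\ge tI^{(\alpha)}(p)$ for every channel and every product distribution $p$. We adapt the change-of-channel and pinching arguments of [10] and [11].

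*Step 1.* Let $r$ be any distribution on $\mathcal X$, and let $V_x$ be states with $\mathrm{supp}\,V_x\subset\mathrm{supp}\,W_x$. Evaluate mutual informations for the input $X\sim r$ and the output system $B$ of $V$. We show that
$$\Lambda_W(t)\ge tI(X;B)-J(r)/\alpha-\mathbb E_rD(V_X\|W_X).\tag{26}$$

Put $R_j=I(X_j;X_1\dots X_{j-1}B)$, so that $\sum_jR_j=J(r)+I(X;B)$. Fix $\gamma>0$. For each $j$, draw $M_j=\lceil e^{n(R_j-\gamma)}\rceil$ codewords independently from $r_j^{\otimes n}$. Consider a modified experiment in which the transmitted tuple of codewords has law $r^{\otimes n}$, the other codewords are drawn as before, and the channel is $V^{\otimes n}$.

The quantum Stein lemma [12] provides tests $\Pi_{x_1,\dots,x_j}$ on the output that accept the transmitted words in this experiment with probability $1-o(1)$. When the $j$th word is replaced by an independent copy, they accept with probability at most $e^{-n(R_j-\gamma/2)}$.

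Decode successively. At stage $j$, insert the previously decoded words into these tests and use their square-root measurement over codebook $j$. With correct earlier estimates and an undisturbed state, the Hayashi–Nagaoka inequality [22, Lemma 2] bounds the average error of this stage by
$$o(1)+4(M_j-1)e^{-n(R_j-\gamma/2)}=o(1).$$
By the gentle measurement lemma [3], all $k$ stages succeed with probability $1-o(1)$ in the modified experiment.

On the joint system of messages, codebooks and output, the relative entropy of the modified experiment from the true one is $n[J(r)+\mathbb E_rD(V_X\|W_X)]$. Let $\bar P$ be the average success probability of the same decoder in the true experiment. Data processing gives
$$n[J(r)+\mathbb E_rD(V_X\|W_X)]\ge(1-o(1))\log(1/\bar P)-\log2.$$
Some choice of codebooks attains at least $\bar P$. Letting $n\to\infty$ and then $\gamma\to0$ proves (26).

*Step 2.* We use two facts from [21].

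* The information $I^{(\alpha)}$ of $p^{\otimes m}$ for $W^{\otimes m}$ equals $mI^{(\alpha)}(p)$.
* There are an invertible permutation-invariant state $\omega$ on $\mathcal H^{\otimes m}$ and a number $v$, polynomial in $m$, such that $\omega$ has at most $v$ distinct eigenvalues and every permutation-invariant state is at most $v\omega$.

Let $W'_x$ be the pinching of $W^{\otimes m}_x$ by the eigenspaces of $\omega$. Then $W^{\otimes m}_x\le vW'_x$. Since the receiver can perform the pinching, $\Lambda_{W'}\le m\Lambda_W$. Put
$$Q_x=Q_\alpha(W'_x\|\omega),\quad Z=\mathbb E_{p^{\otimes m}}Q_X,\quad r(x)=\frac{p^{\otimes m}(x)Q_x}Z,\quad V_x=\frac{(W'_x)^\alpha\omega^{-s}}{Q_x}.$$
As $W'_x$ commutes with $\omega$, direct calculation gives
$$tD(V_x\|\omega)-D(V_x\|W'_x)=\alpha^{-1}\log Q_x.$$
Also $J(r)\le D(r\|p^{\otimes m})=\mathbb E_r\log Q_X-\log Z$. The state $\mathbb E_rV_X$ is permutation invariant, so $I(X;B)\ge\mathbb E_rD(V_X\|\omega)-\log v$. Applying (26) to $W'$ now gives
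$$m\Lambda_W(t)\ge\alpha^{-1}\log Z-t\log v\ge tmI^{(\alpha)}(p)-(1+t)\log v.$$
Divide by $m$ and let $m\to\infty$. $\blacksquare$

### 6.2 A single-letter formula

**Corollary 1.** Suppose that $W$ satisfies (A) and (B), and let $\alpha_0$ be as in Theorem 3. Then $C_\alpha(W^{\otimes n})=nC_\alpha$ for all $n$ and all $1<\alpha\le\alpha_0$. Moreover,
$$\mathcal E(R)=\sup_{\alpha>1}\frac{\alpha-1}\alpha(R-C_\alpha)\qquad\text{for all }R\le C_{\alpha_0}.\tag{27}$$
If in addition every $W_x$ is invertible, then $C_{\alpha_0}>C$.

*Proof.* Theorem 4 gives $\Lambda_W(t)\ge tC_\alpha$ for all $\alpha$, and Theorem 3 gives equality for $\alpha\le\alpha_0$. Together with the additivity of $I^{(\alpha)}$ quoted above, this proves the first assertion.

Let $R\le C_{\alpha_0}$. Orders $\alpha>\alpha_0$ contribute nonpositive terms to both (25) and (27). The terms for $\alpha\le\alpha_0$ agree, and they tend to zero as $\alpha\downarrow1$. This proves (27).

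Finally, let every $W_x$ be invertible and suppose that $C_{\alpha_0}=C$. Take a product distribution with $I(p)=C$. By (21), every minimizing sequence for $I^{(\alpha_0)}(p)$ converges to $W_p$. Hence $D_{\alpha_0}(W_x\|W_p)=D(W_x\|W_p)$ whenever $p(x)>0$. By monotonicity, the derivative of $D_\alpha(W_x\|W_p)$ at $\alpha=1$ vanishes. This derivative is half the variance of $\log W_x-\log W_p$ in the state $W_x$ [21]. As $W_x$ is invertible, that operator is a scalar, so $W_x=W_p$. Then $C=0$, which is impossible under (A) because $N\ge2$. $\blacksquare$

### 6.3 The restriction on the order is necessary

We give a classical full-rank channel for which (2) fails at $\alpha=100$.

Let $k=2$, and let $\bar C_\alpha$ be the supremum of $I^{(\alpha)}$ over all joint inputs. Take a code for a single sender who controls both inputs, with $M$ messages and success probability $P$. Its encoder may be taken deterministic. Giving each sender its own half of every codeword produces a MAC code with $M^2$ message pairs and success probability at least $P/M$. Since $2t-1$ corresponds to the order $\alpha/2$, Theorem 4 for one sender yields
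$$\frac{\Lambda_W(t)}t\ge\frac{\alpha-2}{\alpha-1}\,\bar C_{\alpha/2}\qquad(\alpha>2).\tag{28}$$

Take $\mathcal X_1=\mathcal X_2=\{1,\dots,100\}$, outputs $y\in\{\pm1\}^{100}$, and
$$W(y|a,b)=2^{-100}\big(1+\epsilon\,1\{a=b\}\,y_a\big).$$
For classical channels, $I^{(\alpha)}(p)=t^{-1}\log\sum_y(\sum_xp(x)W(y|x)^\alpha)^{1/\alpha}$. Expanding in $\epsilon$ gives, uniformly in $p$,
$$I^{(\alpha)}(p)=\frac{\alpha\epsilon^2}2\sum_a\big(p(a,a)-p(a,a)^2\big)+O(\epsilon^3).$$

The sum equals $0.99$ for the uniform distribution on the diagonal. For a product distribution we have $\sum_a\sqrt{p(a,a)}\le1$. With $u=\max_ap(a,a)$, the sum is then at most $\sqrt u-u^2<0.48$.

At $\alpha=100$, up to $O(\epsilon^3)$, the right side of (28) is therefore at least $0.49\,\alpha\epsilon^2/2$, while $C_\alpha\le0.48\,\alpha\epsilon^2/2$. So the right side of (28) exceeds $C_\alpha$ for small $\epsilon$. Both quantities are continuous in $W$, and an arbitrarily small perturbation makes the positive rows of $W$ linearly independent. The perturbed channel has full rank and satisfies $\Lambda_W(t)>tC_\alpha$, so some code violates (2).

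## 7. Concluding remarks

Theorem 1 gives an exponential strong converse for every memoryless classical-quantum MAC with finite inputs and a finite-dimensional output, with constants that do not depend on the output dimension (Theorem 2). For full-rank channels it reduces to a single-letter bound at orders near one (Theorem 3), and that bound has the exact exponent at sum rates up to $C_{\alpha_0}$ (Corollary 1).

Formula (27) optimizes over the division of the sum rate among the senders. We have not determined the exact exponent for a prescribed rate tuple. At larger sum rates, and for channels without full rank, our expression for the exponent remains the regularized one given by (25) and Theorem 4.
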